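# Linear Convergence for Constrained Markov Decision Processes Requires $m^{1/2-o(1)}$ Rounds of Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration complexity of a Markov decision process with $m$ constraints is considered. At a fixed discount factor, the unconstrained problem is solved with $\mathcal O(\log(1/\epsilon))$ policy evaluations, while the cutting-plane algorithm for the constrained problem takes $\tilde{\mathcal O}(m)$ iterations. We show that a polynomial dependence on $m$ cannot be avoided. An algorithm may be randomized and computationally unbounded. In every iteration it may request polynomially many in $m$ exact $Q$-functions, visitation distributions and solutions of unconstrained problems. It still needs $m^{1/2-o(1)}$ iterations to reach inverse polynomial accuracy. At higher accuracy it needs $m^{-o(1)}\min\{\sqrt{m\log(1/\epsilon)},\,m\}$ iterations. The hard instances have polynomially many states, two actions and a constant Slater margin, and they terminate after two steps.

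## 1 Introduction

In this paper we study how the number of constraints $m$ affects the cost of solving a discounted constrained Markov decision process (CMDP) (Altman, 1999). Policy gradient methods for this problem alternate between evaluating a policy and updating it. Their cost is measured by the number of iterations needed to bring the optimality gap and the constraint violation below $\epsilon$.

Gladin et al. (2022) reduced this number from $\tilde{\mathcal O}(1/\epsilon)$ to $\tilde{\mathcal O}(m)$ by applying Vaidya's cutting-plane method to the dual problem. They motivated the factor $m$ by the black-box lower bound for convex minimization in dimension $m$ (Nemirovsky and Yudin, 1983).

However, the dual function of a CMDP is not a black box. A cutting-plane step uses $m$ numbers, whereas evaluating a policy gives $m$ numbers for every state-action pair. Trust-region methods use this information to linearize all constraints at once (Achiam et al., 2017). In smooth strongly convex programming, the same idea gives a linear rate that does not depend on the number of constraints (Nesterov, 2004, Section 2.3). One may therefore hope that a CMDP can be solved in about as many iterations as an unconstrained MDP. We prove that this is impossible, even with far more information per iteration than existing methods use.

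### 1.1 Related work

Entropy-regularized natural policy gradient (NPG) converges linearly on unconstrained problems, at a rate governed by the discount factor (Cen et al., 2022). For CMDPs, Ding et al. (2020) obtained complexity $\mathcal O(1/\epsilon^2)$, and Li et al. (2021) and Liu et al. (2021) obtained $\tilde{\mathcal O}(1/\epsilon)$. Ding et al. (2023) proved a linear rate with problem-dependent constants. The recent last-iterate bounds of Lu et al. (2026) are polynomial in $1/\epsilon$. Statistical lower bounds (Vaswani et al., 2022) do not apply to exact evaluations. Table 1 compares the iteration bounds.

| Method | Type of bound | Iterations |
|---|---|---|
| NPG, no constraints (Cen et al., 2022) | upper | $\mathcal O(\log(1/\epsilon))$ |
| AR-CPO (Li et al., 2021), PMD-PD (Liu et al., 2021) | upper | $\tilde{\mathcal O}(m/\epsilon)$ |
| Cutting planes (Gladin et al., 2022) | upper | $\mathcal O(m\log^2(m/\epsilon))$ |
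| **This work**, any method | lower | $m^{-o(1)}\min\{\sqrt{m\log(1/\epsilon)},m\}$ |

*Table 1: Dependence on $m$ and $\epsilon$ with the other parameters fixed. The lower bound holds for $\epsilon\le m^{-C}$, where $C$ is a constant.*

The closest lower bounds come from parallel convex optimization. With polynomially many subgradient queries per round in dimension $m$, Nemirovski (1994) proved that $\tilde\Omega(m^{1/3})$ rounds are necessary, and Bubeck et al. (2019) improved this to $\tilde\Omega(\sqrt m)$. These results concern methods that see only the function being minimized, and they rely on the inactive pieces of a maximum staying invisible. If those pieces are written as actions of a CMDP, the $Q$-functions of a single policy display all of them.

Another line of work counts matrix-vector products. It covers eigenvalue problems and linear systems (Simchowitz et al., 2018; Braverman et al., 2020; Dereziński et al., 2026) and matrix games (Kornowski and Shamir, 2024; Wu and Fang, 2026). A system or game with $m$ constraints is recovered completely from $m$ products, which is one round in our model.

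We use three known ideas. Sequential hardness comes from pointer chasing (Nisan and Wigderson, 1993); see Assadi et al. (2019) for round lower bounds on two-dimensional linear programs. Each pointer is a rank-one matrix hidden in Gaussian noise, as in Simchowitz et al. (2018). Pointers are encoded by graphs of low-degree polynomials, as in the codes of Kautz and Singleton (1964).

### 1.2 Main contributions

Our main result, Theorem 4.1, is a lower bound of $m^{1/2-o(1)}$ rounds on instances of polynomial size. Without its constraints, each instance is solved by one policy evaluation. The bound allows any polynomial number of exact evaluations per round, and it applies even to estimating the optimal value. It grows to $m^{1-o(1)}$ rounds for exact solutions. To the best of our knowledge, no lower bound growing with $m$ was known in this model.

Two difficulties have to be overcome. First, each oracle answer contains an exact real number for every state-action pair. We hide a path in a dense random transition kernel and show that a round reveals at most one of its edges.

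Second, the constraints must force every good policy to use the whole path, although the noise offers many alternative routes. A direct encoding of a path of length $T$ uses about $T^3$ constraints. We introduce a tree of intermediate resources that reduces this to $T^{2+o(1)}$.

We do not prove a matching upper bound. At inverse polynomial accuracy, a gap remains between our result and the $\tilde{\mathcal O}(m)$ bound of Gladin et al. (2022).

## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP has finite state and action sets $\mathcal S,\mathcal A$, a transition kernel $\mathrm P$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. For a stationary policy $\pi$ and a reward function $r$, let
$$V_r^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad Q_r^\pi(s,a)=r(s,a)+\gamma\sum_{s'}\mathrm P(s'\mid s,a)V_r^\pi(s'),$$
and $V_r^\pi(\rho)=\mathbb E_{s\sim\rho}V_r^\pi(s)$. The visitation distribution is
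$$\nu^\pi_\rho(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\{s_t=s,\ a_t=a\mid s_0\sim\rho\}.$$
For $\tau\ge0$, let $Q^*_{r,\tau}$ be the optimal $Q$-function under entropy regularization with coefficient $\tau$.

### 2.2 Constrained MDP

Given rewards $r_0,\dots,r_m$, write $V_i^\pi=V_{r_i}^\pi$. The problem is
$$\max_\pi\ V_0^\pi(\rho)\quad\text{s.t.}\quad V_i^\pi(\rho)\ge c_i,\quad i=1,\dots,m.$$
Its optimal value is $V_0^*(\rho)$.

**Definition 2.1.** A policy $\pi$ is *$\epsilon$-optimal* if $V_0^\pi(\rho)\ge V_0^*(\rho)-\epsilon$ and $V_i^\pi(\rho)\ge c_i-\epsilon$ for all $i\ge1$.

Gladin et al. (2022) bound the Euclidean norm of the violation. That requirement is stronger, so our lower bound covers it.

### 2.3 Oracles

The algorithm knows everything except $\mathrm P$. An *oracle call* returns one of the following vectors, exactly and in full:

1. $Q_r^\pi$, for any policy $\pi$ and any reward $r\in\mathbb R^{\mathcal S\times\mathcal A}$;
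2. $\nu^\pi_{\rho'}$, for any policy $\pi$ and any initial distribution $\rho'$;
3. $Q^*_{r,\tau}$, for any reward $r$ and any $\tau\ge0$.

**Definition 2.2.** An algorithm of *width* $M$ works in rounds and makes at most $M$ calls in each round. Its calls and its output are arbitrary measurable functions of a random seed and of the answers from earlier rounds.

One round of width $m+2$ gives the values and policy gradients of the objective and of all constraints, together with the Fisher matrix. A call of the third type replaces an entire inner loop of a dual method.

### 2.4 Notation

We write $[p]=\{1,\dots,p\}$ and $(x)_+=\max\{x,0\}$. Coordinates of $\mathbb R^{m+1}$ are numbered from $0$. The letter $e$ with a subscript denotes a standard basis vector, and $\mathbf 1$ is the vector of ones. Put $\mathbf V^\pi=(V_0^\pi(\rho),\dots,V_m^\pi(\rho))$. Matrices carry the Frobenius inner product.

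## 3 Hard instances for CMDP

We interpret the objective as money and each constraint as a good that must be produced in order to be consumed. Money is earned by selling a bundle of goods called *coins*. The $j$-th bundle is made by a *machine* state. That machine is reached with useful probability from only one *order* state, which consumes bundle $j+1$. The last order consumes no bundle. A profitable policy must find the entire chain.

The noise that hides the chain also gives access to wrong machines, and each of them makes a small part of the right bundle. Running a machine must therefore have a cost. If this cost were paid in money, it would accumulate over all $T$ stages. The bundles would then need overlaps of order $1/T$, and our codes would use $T^2$ goods per stage.

Instead, a machine pays in *tokens* made by an earlier machine of the chain. Only a few tokens are outstanding at any stage, so short codes suffice.

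The parameters are integers $m,n,K\ge1$, $L\ge0$, $D\ge2$ and powers of two $p,q$ such that
$$D\le p,\qquad K\le p^D,\qquad q\ge 6pD^L,\qquad 4np^{2L}q^2\le m.\tag{1}$$
The instance has two components, described below.

### 3.1 Production chain

**Codes.** Fix maps $\phi_1,\dots,\phi_K:[p]\to[p]$, any two of which agree at no more than $D-1$ points. Distinct polynomials of degree less than $D$ over the field with $p$ elements have this property. Fix $\psi_1,\dots,\psi_K:[q]\to[q]$ in the same way.

**Stages.** Take $n$ complete $p$-ary trees of height $L$. Number their nodes $1,\dots,T$, tree by tree, in depth-first preorder. Node $j$ has height $h(j)$, with leaves at height $0$. Its parent is $\operatorname{par}(j)<j$, where $\operatorname{par}(j)=0$ for roots. The children of an internal node $j$ are $j_1,\dots,j_p$.

Put $z_j=2^{-i}$ if $j$ belongs to the $i$-th tree, and $z=z_T=2^{-n}$. Define the token amounts, the fees and the coin amounts by
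$$A_j=z_jD^{h(j)+1},\qquad F_j=\frac{z_j}{m},\qquad B_j=z+\sum_{l:\ \operatorname{par}(l)<j\le l}A_l+\sum_{l=j}^{T}F_l.\tag{2}$$
The last formula also defines $B_{T+1}=z$.

**Goods.** A *tag* for node $j$ is a word $w\in[p]^{L-h(j)}$. Roots have only the empty tag $\emptyset$. For each pair $(j,w)$ there is one token $(j,w)$, and there are $q^2$ coins $(j,w,i,i')$ with $i,i'\in[q]$.

There are at most $2np^{2L}$ pairs, so by (1) there are at most $m$ goods. Assign the goods to distinct coordinates among $1,\dots,m$. One unit of money is the vector $e_0/m$. Note that $T\le m$ and $q\le m$.

**Labels.** For $j\le T$, let $\mathcal I_j$ be the set of labels $b=(j,w,k)$, where $w$ is a tag for $j$ and $k\in[K]$. The bundle of such a label is
$$u_b=\frac1q\sum_{i=1}^q e_{(j,w,i,\psi_k(i))}.$$
Let $\mathcal I_{T+1}=\{(T+1,\emptyset,k):k\in[K]\}$, with $u_b=0$ for these labels. The total number of labels is $N\le mK$.

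**Activities.** The net outputs of the machines, the orders and the sale are
$$\begin{aligned}
g_b&=B_ju_b-A_je_{(j,w)}+\sum_{i=1}^pA_{j_i}e_{(j_i,\,w\phi_k(i))}, && b=(j,w,k)\in\mathcal I_j,\\
g'_{b'}&=-B_{j+1}u_{b'}-F_j\,e_0/m, && b'\in\mathcal I_{j+1},\\
g_{\rm sale}&=-B_1u_{(1,\emptyset,1)}+\sum_{l\text{ root}}A_le_{(l,\emptyset)}+\Big(z+\sum_{l=1}^TF_l\Big)e_0/m.
\end{aligned}$$
Here $1\le j\le T$, and $w\phi_k(i)$ is the word $w$ followed by the letter $\phi_k(i)$. The sum over children is omitted for leaves.

### 3.2 Transition kernel and rewards

**Hidden path.** Let $k_1=1$, and draw *keys* $k_2,\dots,k_{T+1}$ independently and uniformly from $[K]$. Define the *true tags* by $w_j=\emptyset$ for roots and for $j=T+1$, and by $w_{j_i}=w_j\phi_{k_j}(i)$ for children. The *true label* of stage $j$ is $b_j=(j,w_j,k_j)$. It depends only on $k_1,\dots,k_j$.

Put $\delta=1/(8m^2)$ and $\sigma=\delta/m$. For $1\le j\le T$, let $G_j\in\mathbb R^{\mathcal I_{j+1}\times\mathcal I_j}$ be independent standard Gaussian matrices, and set
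$$W_j(b',b)=\begin{cases}1+z\,(\delta+\sigma G_j(b',b)),&(b',b)=(b_{j+1},b_j),\\ \delta+\sigma G_j(b',b),&\text{otherwise.}\end{cases}\tag{3}$$
The entry in the first line is called *planted*. This is the instance of type $\chi=1$. The instance of type $\chi=0$ differs only in that all entries of $W_T$ follow the second line.

An outcome is *admissible* if every entry of every $G_j$ has absolute value less than $m$. Planted entries then lie in $(1,1+2\delta z)$, and all other entries lie in $(0,2\delta)$.

**States and transitions.** The states are:

- a machine $\mathsf M_b$ for each $b\in\mathcal I_1\cup\dots\cup\mathcal I_T$;
- an order $\mathsf O_{b'}$ for each $b'\in\mathcal I_2\cup\dots\cup\mathcal I_{T+1}$;
- three further states $\mathsf{sale}$, $\mathsf{supply}$ and $\mathsf{end}$.

The actions are $0$ and $1$. The distribution $\rho$ puts mass $1/(2N)$ on each order and on $\mathsf{sale}$, mass $1/2$ on $\mathsf{supply}$, and the rest on $\mathsf{end}$. For an admissible outcome, define
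$$\mathrm P(\mathsf M_b\mid \mathsf O_{b'},1)=\frac{W_j(b',b)}{2N},\qquad b'\in\mathcal I_{j+1},\ b\in\mathcal I_j.$$
All remaining transition probability, for every state and action, goes to $\mathsf{end}$.

**Rewards.** The reward vector is $\frac12\mathbf 1$ for action $0$, and for both actions at $\mathsf{end}$. For action $1$ at the other states, it is $\frac12\mathbf 1$ plus the following vector.

| State | $\mathsf M_b$ | $\mathsf O_{b'}$ | $\mathsf{sale}$ | $\mathsf{supply}$ |
|---|---|---|---|---|
| Added vector | $\frac1{4m}g_b$ | $\frac{\gamma}{8mN}g'_{b'}$ | $\frac{\gamma}{8mN}g_{\rm sale}$ | $\frac14(-1,1,\dots,1)$ |

All thresholds equal $c=\frac1{2(1-\gamma)}$. Only the kernel depends on the keys, the noise and $\chi$.

## 4 Complexity results for the proposed instances

The following theorem is our main result. Its proof is in Appendix B.

**Theorem 4.1.** *For every integer $\kappa\ge1$ there is $m_0$ such that the following holds for all $m\ge m_0$, all $n\in[m]$ and all $\gamma\in(0,1)$. There is a family of CMDPs with $m$ constraints, differing only in their kernels, with these properties:*

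- *there are two actions and at most $m^{\kappa+14}$ states, and all rewards lie in $[1/4,3/4]$;*
- *every trajectory reaches an absorbing state within two steps;*
- *some policy satisfies every constraint with margin $1/8$.*

*Let $0\le\epsilon\le\gamma\,2^{-n}m^{-2\kappa-29}$. Consider any randomized algorithm of width $m^\kappa$ that uses fewer than*
$$\sqrt{mn}\cdot2^{-6\sqrt{\log_2m\,\log_2\log_2m}}\tag{4}$$
*rounds.*

*(i) If it outputs a policy, then on some member of the family this policy is $\epsilon$-optimal with probability at most $1/m$.*

*(ii) If it outputs a number, then on some member of the family this number is within $\epsilon$ of $V_0^*(\rho)$ with probability at most $1/2+1/m$.*

The choice $n=1$ gives $m^{1/2-o(1)}$ rounds at inverse polynomial accuracy. Taking $n$ of order $\min\{\log(1/\epsilon),m\}$ gives the last row of Table 1. In particular, finding an optimal policy takes $m^{1-o(1)}$ rounds. The theorem restricts linearly convergent methods as follows.

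**Corollary 4.2.** *Fix $\gamma\in(0,1)$ and put $\Lambda=\log(|\mathcal S||\mathcal A|/\epsilon)$. Consider CMDPs with rewards in $[0,1]$ and Slater margin $1/8$. Suppose an algorithm of width $\operatorname{poly}(m,\Lambda)$ finds an $\epsilon$-optimal policy for every such CMDP, with probability at least $2/3$, in $\mathcal O(m^{a}\Lambda^{a'})$ rounds, where $a,a'\ge0$. Then*
$$a\ge\tfrac12\qquad\text{and}\qquad a+a'\ge1.$$

The proof is in Appendix B.1.

**Remark 1.** The instances satisfy all three assumptions of Gladin et al. (2022). The Slater margin is $1/8$. Absorption within two steps gives uniform ergodicity with absolute constants. Finally, a maximizer of the entropy-regularized Lagrangian must agree with the fully mixed soft-optimal policy at every state that it visits. Since all entries of the $W_j$ are positive, it visits every state and is therefore unique.

## 5 Conclusion

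We have shown that linear convergence for CMDPs costs a polynomial factor in the number of constraints. Gradients of all constraints, exact unconstrained solvers, randomization and polynomial parallelism cannot together bring the number of iterations below $m^{1/2-o(1)}$. The exponent $1/2$ is the one attained by interior-point methods on explicitly given linear programs of rank $m$ (Lee and Sidford, 2014). Our result is asymptotic, and we have not optimized the exponents in the size of the instances or in the accuracy.

# Supplementary Materials

## A Supporting lemmas

Throughout this section, (1) is assumed. Lemmas A.1–A.4 describe the good policies of an instance. Lemmas A.5–A.7 bound what an algorithm can learn about it.

The first lemma shows that the amounts in (2) balance and stay small.

**Lemma A.1.** *For $1\le j\le T$, put $v_j=B_{j+1}+F_j$. Then*
$$B_j-A_j+\sum_{l:\ \operatorname{par}(l)=j}A_l=v_j,\qquad B_j\le qz_j,\qquad 2\delta v_j\le F_j/2.$$

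*Proof.* Let $O_j=\{l:\operatorname{par}(l)<j\le l\}$. The set $O_{j+1}$ is obtained from $O_j$ by removing $j$ and adding the children of $j$. Together with (2), this gives the identity.

The roots in $O_j$ belong to the tree of $j$ or to later trees. They contribute at most $2z_jD^{L+1}\le2z_jpD^L$ to $B_j$.

Suppose $l\in O_j$ is not a root. The subtree of $\operatorname{par}(l)$ is an interval in the numbering, so it contains $j$. Thus $\operatorname{par}(l)$ is an ancestor of $j$. There are at most $p$ such nodes $l$ of each height, and they contribute at most
$$z_jp\sum_{h=0}^{L-1}D^{h+1}\le2z_jpD^L.$$
Also $z\le z_j$ and $\sum_{l\ge j}F_l\le Tz_j/m\le z_j$. Hence $B_j\le(4pD^L+2)z_j\le qz_j$.

The sequence $z_j$ is nonincreasing and $B_{T+1}=z_T$, so $v_j\le2qz_j$. Therefore $2\delta v_j\le qz_j/(2m^2)\le F_j/2$. ∎

Define a price vector $\lambda\in\mathbb R_+^{m+1}$ as follows. Set $\lambda_0=m$, so that a unit of money has price $1$. The *true goods*, namely the tokens $(j,w_j)$ and the coins $(j,w_j,i,\psi_{k_j}(i))$, have price $1$. All other coordinates have price $0$. At these prices only the true machines are profitable.

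**Lemma A.2.** *We have $\langle\lambda,g_{\rm sale}\rangle=0$. Moreover, for $1\le j\le T$:*

*(a) $\langle\lambda,g_{b_j}\rangle=v_j$, and $\langle\lambda,g_b\rangle\le0$ for all other $b\in\mathcal I_j$;*

*(b) $\langle\lambda,g'_{b'}\rangle\le-F_j$ for all $b'\in\mathcal I_{j+1}$;*

*(c) $\langle\lambda,g'_{b_{j+1}}\rangle$ equals $-v_j$ if $j<T$, and $z-v_T$ if $j=T$.*

*Proof.* For $j\le T$ we have $\langle\lambda,u_{b_j}\rangle=1$. The claim about the sale follows from the formula for $B_1$. The equality in (a) is the identity of Lemma A.1. Parts (b) and (c) follow from $u_{b'}\ge0$, $u_{b_{T+1}}=0$ and $B_{T+1}=z$.

It remains to consider $b=(j,w,k)\ne b_j$. If $w\ne w_j$, no true good appears in $g_b$, because the true tags of the children of $j$ begin with $w_j$. So $\langle\lambda,g_b\rangle=0$.

If $w=w_j$, then $k\ne k_j$. The machine consumes a true token worth $z_jD^{h+1}$, where $h=h(j)$. It produces at most $D-1$ kinds of true coins, each in amount $B_j/q\le z_j$. If $h\ge1$, it also produces at most $D-1$ kinds of true tokens, each in amount $z_jD^h$. For $h=0$ its value is at most $z_j(D-1-D)<0$. For $h\ge1$ its value is at most
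$$z_j\big(D-1+(D-1)D^h-D^{h+1}\big)=z_j(D-1-D^h)<0.\qquad∎$$

For a policy $\pi$, let $x_b$, $y_{b'}$, $y_{\rm sale}$ and $y_{\rm sup}$ be the probabilities of action $1$ at $\mathsf M_b$, $\mathsf O_{b'}$, $\mathsf{sale}$ and $\mathsf{supply}$. Put $\theta=\gamma/(16mN^2)$. The next lemma expresses the values in terms of the production chain.

**Lemma A.3.** *Every admissible outcome defines a CMDP with rewards in $[1/4,3/4]$ and Slater margin $1/8$. For every policy,*
$$\mathbf V^\pi-c\mathbf 1=\theta\Big[y_{\rm sale}\,g_{\rm sale}+\sum_{j=1}^T\sum_{b'\in\mathcal I_{j+1}}y_{b'}H_{b'}\Big]+\frac{y_{\rm sup}}8(-1,1,\dots,1),\tag{5}$$
*where $H_{b'}=g'_{b'}+\sum_{b\in\mathcal I_j}W_j(b',b)\,x_b\,g_b$ for $b'\in\mathcal I_{j+1}$.*

*Proof.* The entries of $W_j$ lie in $(0,2)$ and $|\mathcal I_j|\le N$, so the kernel is well defined. In each activity vector, the token entries have absolute value at most $D^{L+1}\le q\le m$. The other entries have absolute value at most $1$. This gives the range of the rewards.

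The constant reward $\frac12\mathbf 1$ contributes $c\mathbf 1$. The orders, $\mathsf{sale}$ and $\mathsf{supply}$ are visited only at time $0$. A machine $\mathsf M_b$ with $b\in\mathcal I_j$ is visited only at time $1$, with probability $(2N)^{-2}\sum_{b'}y_{b'}W_j(b',b)$. Summing the discounted rewards gives (5).

The policy that takes action $1$ only at $\mathsf{supply}$ has margin $1/8$ in every constraint. ∎

We can now show that a good policy nearly identifies the last key, and that the optimal value identifies the type.

**Lemma A.4.** *Consider an admissible outcome, and let $\epsilon\le\theta z/(8m)$.*

*(a) If $\chi=1$, then $V_0^*(\rho)\ge c+\theta z/m$.*

*(b) If $\chi=0$, then $V_0^*(\rho)\le c+\theta z/(4m)$.*

*(c) If $\chi=1$ and $\pi$ is $\epsilon$-optimal, then the set $\mathcal J(\pi)=\{b'\in\mathcal I_{T+1}:y_{b'}\ge1/2\}$ contains $b_{T+1}$ and has at most $2m+1$ elements.*

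*Proof.* For (a), set $y_{\rm sale}=1$, and set $y_{b_{j+1}}=1$ and $x_{b_j}=1/W_j(b_{j+1},b_j)\le1$ for all $j\le T$. Take action $0$ everywhere else. The bracket in (5) becomes
$$g_{\rm sale}+\sum_{j=1}^T\big(g_{b_j}+g'_{b_{j+1}}\big).$$
The coins made by machine $b_j$ are consumed by order $b_j$, or by the sale if $j=1$. The token consumed by machine $b_j$ is made by the true machine of its parent, or by the sale if $j$ is a root. The sale also covers all fees. The sum is therefore $ze_0/m$, so this policy is feasible and has objective value $c+\theta z/m$.

Now let $\pi$ be arbitrary and $b'\in\mathcal I_{j+1}$. Since $W_j$ is nonnegative, Lemma A.2(a) gives
$$\langle\lambda,H_{b'}\rangle\le\langle\lambda,g'_{b'}\rangle+W_j(b',b_j)\,v_j.$$
By Lemmas A.1 and A.2, the right-hand side is at most

- $-F_j+2\delta v_j\le-F_j/2$, if the entry $(b',b_j)$ is not planted;
- $2\delta zv_j\le zF_j/2$, if it is planted and $j<T$;
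- $z+zF_T/2$, if it is planted and $j=T$.

We have $\sum_jF_j\le T/(2m)\le1/2$ and $F_T=z/m$. The sale has price zero, and $\langle\lambda,(-1,1,\dots,1)\rangle\le0$. Let $Y$ be the sum of $y_{b'}$ over $b'\in\mathcal I_{T+1}\setminus\{b_{T+1}\}$. Then (5) yields
$$\langle\lambda,\mathbf V^\pi-c\mathbf 1\rangle\le\theta z\Big(\chi\,y_{b_{T+1}}+\frac14-\frac{Y}{2m}\Big).\tag{6}$$

For a feasible policy, the left-hand side of (6) is at least $m(V_0^\pi(\rho)-c)$. This proves (b).

In the setting of (c), part (a) shows that the left-hand side of (6) is at least $\theta z-2m\epsilon\ge3\theta z/4$. Hence $y_{b_{T+1}}-Y/(2m)\ge1/2$. It follows that $y_{b_{T+1}}\ge1/2$ and $Y\le m$, which proves (c). ∎

We turn to the information available to an algorithm. We refer to the matrices $W_j$ as *blocks*.

**Lemma A.5.** *Each oracle call can be answered from one product $W_jx_j$ for each block, or from one product $W_j^\top y_j$ for each block. The vectors $x_j$ and $y_j$ depend only on the call.*

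*Proof.* Consider a call of type 1 or 3, and let $V$ be the corresponding value function or optimal regularized value function. Its values at $\mathsf{end}$ and at the machines do not depend on the blocks. The only entries of the answer that depend on the blocks are
$$Q(\mathsf O_{b'},1)=r(\mathsf O_{b'},1)+\gamma V(\mathsf{end})+\frac\gamma{2N}\sum_{b\in\mathcal I_j}W_j(b',b)\big(V(\mathsf M_b)-V(\mathsf{end})\big).$$

For a call of type 2, the visitation mass of a machine is
$$(1-\gamma)\Big(\rho'(\mathsf M_b)+\frac\gamma{2N}\sum_{b'\in\mathcal I_{j+1}}\rho'(\mathsf O_{b'})\,\pi(1\mid\mathsf O_{b'})\,W_j(b',b)\Big).$$
The masses of the orders, $\mathsf{sale}$ and $\mathsf{supply}$ do not depend on the blocks. The mass of $\mathsf{end}$ follows by normalization. ∎

**The real experiment.** From now on, let $M=m^\kappa$ and $K=m^{\kappa+12}$, with $m$ large. Fix a deterministic algorithm that runs for $T-1$ rounds and, in each round, multiplies every block by $M$ vectors on each side. We run it on all outcomes of (3). Where its behavior is undefined because the outcome is not admissible, we extend it arbitrarily within the same budget.

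Since $MT\le K$, we may add queries so that each round increases the dimensions of the left and right query spans of every block by exactly $M$.

Let $\widehat W_j=(W_j-\delta\mathbf 1\mathbf 1^\top)/\sigma$. At a given time, let $\Pi_{\rm l}$ and $\Pi_{\rm r}$ be the orthogonal projectors onto the two query spans of block $j$. The answers received so far are equivalent to the image of $\widehat W_j$ under the orthogonal projection
$$X\mapsto X-(I-\Pi_{\rm l})X(I-\Pi_{\rm r}).\tag{7}$$
Extend an orthonormal basis of its range round by round. Each round then returns the inner products of $\widehat W_j$ with a nonrandom number of new orthonormal matrices, chosen as functions of the past. These inner products form the *transcript*.

Given the keys, the blocks are independent nondegenerate Gaussian vectors. The queries are functions of earlier answers. So, given the keys and the past, the blocks remain independent, and each has its Gaussian law conditioned on the measurements already made of it. This determines the *true conditional law* of the next answers from each block.

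**The ideal experiment.** Draw the keys as before. In round $t$, generate the new answers of the different blocks independently:

- for a block $j\le t$, use the true conditional law;
- for a block $j>t$, use fresh standard Gaussian variables.

Only $T-1$ rounds are played, so block $T$ always follows the second rule. Hence the ideal experiment does not depend on $\chi$.

**Lemma A.6.** *In the ideal experiment, for $0\le t\le T-1$, the keys $k_{t+2},\dots,k_{T+1}$ are independent of the collection consisting of $k_1,\dots,k_{t+1}$ and the answers of the first $t$ rounds.*

*Proof.* The rules for the first $t$ rounds use only the planted positions of blocks $1,\dots,t$. These positions are determined by $b_1,\dots,b_{t+1}$, and hence by $k_1,\dots,k_{t+1}$. ∎

The last lemma compares the two experiments. All expectations in its proof are taken in the ideal experiment, which keeps errors from compounding along the chain.

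**Lemma A.7.** *For each $\chi\in\{0,1\}$, the joint laws of the keys and the transcript in the real and ideal experiments are within total variation distance $60m^{-3/2}$.*

*Proof.* The conditional densities of the two experiments differ only for block $j$ in rounds $t<j$. Thus the density of the real law with respect to the ideal law is $\prod_{j=1}^TR_j$, where $R_j$ is the product of the density ratios of block $j$ over these rounds. Since $\prod_jR_j\ge1-\sum_j(1-R_j)_+$, the total variation distance satisfies
$$\mathbb E\Big(1-\prod_jR_j\Big)_+\le\sum_j\mathbb E(1-R_j)_+.\tag{8}$$
We have $R_1=1$, and also $R_T=1$ if $\chi=0$. Fix any other $j$.

Let $E$ be the matrix with a one at position $(b_{j+1},b_j)$ and zeros elsewhere. Let $X$ be the vector of answers of block $j$ before round $j$. Let $\alpha$ be the vector of inner products of $E$ with the corresponding orthonormal matrices. Put
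$$\beta=\|\alpha\|_2^2\le1,\qquad\zeta=\langle\alpha,X\rangle.$$

*Size of $\beta$.* Take the projectors in (7) after round $j-1$. Then
$$\beta=1-\big(1-\|\Pi_{\rm l}e_{b_{j+1}}\|_2^2\big)\big(1-\|\Pi_{\rm r}e_{b_j}\|_2^2\big)\le\|\Pi_{\rm l}e_{b_{j+1}}\|_2^2+\|\Pi_{\rm r}e_{b_j}\|_2^2.$$
These projectors are determined by the answers of the first $j-2$ rounds. By Lemma A.6, the keys $k_j$ and $k_{j+1}$ are uniform given those answers. So each of $b_j$ and $b_{j+1}$ takes any particular value with conditional probability at most $1/K$. Both projectors have trace at most $MT$. Therefore
$$\mathbb E\beta\le2MT/K\le2m^{-11}.\tag{9}$$

*Size of $\zeta$.* Given the keys and the past, the coordinates of $\alpha$ added in a round $t<j$ are fixed, and the new coordinates of $X$ are standard Gaussian. Thus $\zeta$ is a sum of martingale differences whose conditional variances add up to $\beta$. Hence
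$$\mathbb E\zeta^2=\mathbb E\beta.\tag{10}$$

*The density ratio.* The planted entry of $\widehat W_j$ has variance $z^2$ and mean
$$\mu=(1+z\delta-\delta)/\sigma\in[1,8m^3].$$
All other entries are standard Gaussian. Put $\omega=1-z^2$. By the chain rule for densities, $R_j$ is the ratio of the densities of $\mathcal N(\mu\alpha,\,I-\omega\alpha\alpha^\top)$ and $\mathcal N(0,I)$ at $X$, evaluated with the realized vector $\alpha$. Explicitly,
$$\log R_j=-\frac12\log(1-\omega\beta)+\mu\zeta-\frac{\mu^2\beta}2-\frac{\omega(\zeta-\mu\beta)^2}{2(1-\omega\beta)}.$$
The first term is nonnegative. If $\beta\le1/2$, the last fraction is at most $(\zeta-\mu\beta)^2\le2\zeta^2+\mu^2\beta$. Using $1-R_j\le-\log R_j$, we obtain
$$(1-R_j)_+\le\mu|\zeta|+2\zeta^2+2\mu^2\beta.$$
This inequality also holds for $\beta>1/2$, since its right-hand side then exceeds $1$.

By (9), the number $\eta=\mu\sqrt{\mathbb E\beta}$ is at most $12m^{-5/2}\le1$. By (10),
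$$\mathbb E(1-R_j)_+\le\eta+4\eta^2\le60m^{-5/2}.$$
Substituting this into (8) and using $T\le m$ completes the proof. ∎

## B Proof of Theorem 4.1

The proof has three parts.

1. We choose parameters satisfying (1) for which $T$ is at least (4).
2. We check the stated properties of the instances.
3. We bound the probability of success in the ideal experiment and transfer the bound to the real one.

Throughout, $m$ is sufficiently large in terms of $\kappa$ only.

**Part 1.** Write $n_*$ for the integer called $n$ in the theorem. Put $\ell=\log_2m$ and $\Delta=\sqrt{\ell\log_2\ell}$, and choose
$$K=m^{\kappa+12},\qquad D=\lceil(\kappa+12)\ell\rceil,\qquad p=2^{\lceil\Delta\rceil}.$$
Then $D\le p$ and $K\le2^D\le p^D$. Let $q$ be the smallest power of two that is at least $6pD^{\ell/\Delta}$. Since $\log_2D=(1+o(1))\log_2\ell$, we have $\log_2q=(2+o(1))\Delta$.

Take the number of trees to be
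$$n=\min\{n_*,\lfloor m/(4q^2)\rfloor\}\ge1.$$
Since $n_*\le m$, we have $n\ge n_*/(8q^2)$. Let $L\ge0$ be the largest integer with $4np^{2L}q^2\le m$. Then $p^L\le m$, so $L\le\ell/\Delta$ and $q\ge6pD^L$. All conditions in (1) hold. By the maximality of $L$,
$$T\ge np^L>\frac{\sqrt{mn}}{2pq}\ge\frac{\sqrt{mn_*}}{6pq^2}\ge\sqrt{mn_*}\;2^{-6\Delta}.$$
So the algorithm in the theorem uses at most $T-1$ rounds.

**Part 2.** The family consists of all admissible instances of both types. The number of states is at most $2N+3\le m^{\kappa+14}$, because $N\le m^{\kappa+13}$. Absorption within two steps holds by construction. Lemma A.3 gives the range of the rewards and the Slater margin. Finally,
$$\frac{\theta z}{8m}=\frac{\gamma\,2^{-n}}{128m^2N^2}\ge\gamma\,2^{-n_*}m^{-2\kappa-29}\ge\epsilon,$$
so Lemma A.4 applies.

**Part 3.** Fix the seed of the algorithm. By Lemma A.5, it becomes a deterministic algorithm of the kind considered in Lemmas A.6 and A.7.

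For (i), take $\chi=1$ and let $\pi$ be the output. Consider the event
$$\mathcal E=\{\,b_{T+1}\in\mathcal J(\pi)\ \text{ and }\ |\mathcal J(\pi)|\le2m+1\,\},$$
which is determined by the keys and the transcript. In the ideal experiment, Lemma A.6 with $t=T-1$ shows that $k_{T+1}$ is independent of $\pi$. So $\mathcal E$ has probability at most $(2m+1)/K$ there. By Lemma A.7, its probability in the real experiment is at most
$$(2m+1)/K+60m^{-3/2}.\tag{11}$$
By Lemma A.4(c), the event $\mathcal E$ occurs whenever the outcome is admissible and $\pi$ is $\epsilon$-optimal.

For (ii), draw $\chi$ uniformly from $\{0,1\}$. Guess $\chi=1$ if the output exceeds $c+\theta z/(2m)$, and guess $\chi=0$ otherwise. By Lemma A.4(a) and (b), the guess is correct whenever the outcome is admissible and the output is within $\epsilon$ of $V_0^*(\rho)$. The ideal experiment does not depend on $\chi$, so the guess is correct there with probability $1/2$. In the real experiment it is correct with probability at most
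$$1/2+60m^{-3/2}.\tag{12}$$

The distribution of the instance does not depend on the seed, so (11) and (12) remain valid after averaging over seeds. An outcome fails to be admissible with probability at most $2N^2e^{-m^2/2}$. Conditioned on admissibility, the probabilities of success are therefore at most $1/m$ in case (i) and at most $1/2+1/m$ in case (ii). In each case, some member of the family has a probability of success no larger than this average. ∎

### B.1 Proof of Corollary 4.2

Choose $\kappa$ such that the width of the algorithm is at most $m^\kappa$ whenever $m$ is large and $\Lambda\le2m$. Apply Theorem 4.1(i) with $\epsilon=\gamma2^{-n}m^{-2\kappa-29}$. On the resulting instances, $\Lambda\le n+\mathcal O(\log m)\le2m$ for large $m$, so the condition on the width holds.

For $n=1$ we have $\Lambda=\mathcal O(\log m)$, and the theorem gives $m^{a+o(1)}\ge m^{1/2-o(1)}$. Hence $a\ge1/2$.

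For $n=m$ we have $\Lambda=\mathcal O(m)$, and the theorem gives $m^{a+a'+o(1)}\ge m^{1-o(1)}$. Hence $a+a'\ge1$. ∎
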